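# The Limits of Second-Order Unbiased MSPE Estimation after Model Selection without a Full Model

Claude

*Autonomous unpublished manuscript*

> We study how accurately the mean squared prediction error (MSPE) of a small area predictor can be assessed when $s$ covariates must be selected from $p$ candidates and $p$ is at least the number of areas, $m$. For the leading term of the MSPE, for its logarithm, and for the excess due to selection, the least attainable bias is $\min\{s/m,\ s^{3/2}p_*^{1/2}/m^2\}$ up to logarithmic factors. Here $p_*$ is an effective number of candidates, computed from the design. The lower bound holds for every well-conditioned design, and it is attained for all but a small fraction of the designs with any given $XX'$. For Gaussian candidates, second-order unbiasedness has its threshold at $ps^3\approx m^2$. We also obtain the minimax rate for the variance component conditionally on the design. Finally, no estimator of the whole MSPE, or log-MSPE, of a given area can be both second-order unbiased and consistent in mean square.
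>
> *Key Words.* Fay-Herriot model, fixed design, lasso, log-MSPE, minimax bias, model selection, second-order unbiasedness, small area estimation, variance component.

## 1 Introduction

In small area estimation (SAE), estimates are published together with a measure of uncertainty, usually the mean squared prediction error (MSPE). Since Prasad and Rao (1990), an estimator of such a measure has been expected to be second-order unbiased, that is, to have bias $o(m^{-1})$ when there are $m$ areas. Jiang, Lahiri and Nguyen (2018; hereafter, JLN) asked that this standard also be met when the predictor follows model selection. They proposed a Monte-Carlo jackknife, McJack, for the log-MSPE. The Sumca method of Jiang and Torabi (2020) has a similar aim. Both simulate from a correct model of fixed dimension. In JLN this is the full model, which contains every candidate covariate.

Selection matters most when the full model cannot be fitted. Censuses and remote sensing now supply very long lists of area-level covariates; see, for example, Michal *et al.* (2023) and Schirripa Spagnolo, Salvati and Fabrizi (2026). With $p\ge m$ candidates, one relies instead on the assumption that at most $s$ of them are active. Can sparsity take the place of the full model?

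We answer this question for the Fay-Herriot model. As is customary in SAE, the covariates are held fixed. Bias is measured uniformly over the sparse coefficient vectors, so we do not assume that the active covariates are strong enough to be found. Suppose, for instance, that $p\ge 2m$ candidates are drawn once from a normal distribution. We show that the least bias with which the leading term of the MSPE can be estimated is

$$
\min\left\{\frac sm,\ \frac{s^{3/2}\sqrt p}{m^2}\right\}, \tag{1}
$$

up to logarithmic factors. The same is true of its logarithm, of the variance of the random effects, and of the excess MSPE caused by selection. Thus the second-order standard can be met far beyond $p=m$, but only until $ps^3$ reaches about $m^2$. For other designs, $p$ is replaced by a number computed from $XX'$. For the whole MSPE of a single area, the answer is negative already at $p=m$: the variance of a second-order unbiased estimator cannot tend to zero.

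The closest earlier work concerns the error variance in high-dimensional regression. Estimators based on the residuals of a sparse fit (Sun and Zhang 2012) have a remainder of order $s\log p/m$, which is never $o(m^{-1})$. Refitting on held-out data (Fan, Guo and Hao 2012) removes the bias if every active covariate is selected. Dicker (2014) and Janson, Barber and Candès (2017) use quadratic forms that need no sparsity, and Verzelen and Gassiat (2018) derive minimax rates for the explained variation. These last three analyses draw on the randomness of the design with the coefficients held fixed. For $X=I$, Comminges *et al.* (2021) found the exact minimax rate.

To our knowledge, the least attainable bias has not been determined before, and the second term of (1) is new. That term also changes the minimax risk. For a Gaussian design with $p=2m$, the rate conditional on the design turns out to be $m^{-1/2}+(s/m)^{3/2}$, up to logarithms. Root-$m$ estimation therefore ends near $s=m^{2/3}$, whereas the residual-based bound ends near $s=m^{1/2}$ and the design-averaged theory has no such limit.

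Section 2 reviews McJack and explains the two ideas behind our results. Section 3 gives the estimator and the theorems, and Section 4 two illustrations. A discussion follows in Section 5. The proofs are in Section 6.

## 2 A brief review of McJack, and two observations

The Fay-Herriot model is

$$
y_i=\theta_i+e_i,\qquad \theta_i=x_i'\beta+v_i,\qquad i=1,\dots,m, \tag{2}
$$

with independent $v_i\sim N(0,A)$ and $e_i\sim N(0,D_i)$, the $D_i$ being known. Write $X=(x_i')_{1\le i\le m}$ and $D={\rm diag}(D_i)$, and let $P_{\beta,A}$ be the law of $y$. The best predictor of $\theta_i$ is $\tilde\theta_i=y_i-D_i(y_i-x_i'\beta)/(A+D_i)$. For any predictor $\hat\theta_i$,

$$
{\rm MSPE}(\hat\theta_i)=g_i(A)+{\rm E}(\hat\theta_i-\tilde\theta_i)^2,\qquad g_i(A)=\frac{AD_i}{A+D_i}. \tag{3}
$$

We call the two terms the *leading term* and the *excess*. The whole cost of selection and estimation lies in the excess.

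Jiang, Lahiri and Wan (2002) jackknife the two terms separately. McJack evaluates the logarithm of their sum by simulation at the full-model estimate of $(\beta,A)$, and then makes a jackknife correction. If $X$ has rank $m$, the full model fits the data perfectly and this starting point is lost. Two observations indicate what remains possible.

(I) If $XWX'=\tau I$ with $W$ nonnegative definite, adding a $N(0,W)$ vector to $\beta$ has the same effect as adding $\tau$ to $A$. Only sparsity separates the two. Once sampling noise is added, however, a coefficient that is nonzero with probability $\epsilon\approx s/p$ can reproduce a normal perturbation whose mean and variance are of order $\epsilon$. This one-dimensional fact underlies the lower bounds of Cai and Jin (2010) and Comminges *et al.* (2021).

Our main step is to show that *correlations* can be reproduced too. The off-diagonal part of $W$ needs to have norm of order $\epsilon^2$ only on the random set of active coefficients. Restriction to that set shortens each row by a factor $\sqrt\epsilon$. Rows of length $\epsilon^{3/2}$ are therefore allowed, and this gives the exponent in (1).

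(II) A quadratic form $y'Qy$ has a mean free of $\beta$ only if $X'QX=0$, which forces $Q=0$. For second-order unbiasedness, it is enough that $X'QX$ be small on the nearly sparse error left by the lasso. The single constraint ${\rm tr}(X'QX)=0$ usually achieves this. It amounts to treating the part of $\beta$ that selection missed as one more random effect.

## 3 Estimation without a full model

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $p\ge m$ and $L=\log p$. A vector is $s$-sparse if it has at most $s$ nonzero entries. For fixed $0\le A_-<A_+$, the parameter space is

$$
\Psi_s=\{(\beta,A):\ \beta\text{ is $s$-sparse},\ A_-\le A\le A_+\}.
$$

By rescaling $\beta$, we may suppose that ${\rm tr}(XX')=p$. Define

$$
G=\frac mp XX'-I,\qquad p_*=\frac{m^2}{\|G\|_F^2},\qquad \sigma=\frac{\sqrt{p_*}}m=\frac1{\|G\|_F}, \tag{4}
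$$

with $p_*=\sigma=\infty$ if $G=0$. We call $p_*$ the *effective number of candidates*. We make the following assumptions, for a fixed $\kappa\ge2$.

*A1.* $\kappa^{-1}\le D_i\le\kappa$ for all $i$.

*A2.* The eigenvalues of $(m/p)XX'$ lie in $[\kappa^{-1},\kappa]$.

*A3.* The columns of $X$ have length at most $\kappa$.

*A4.* The target is $b(A)$. On $\mathcal J=[A_--a_0,A_++a_0]$, with $a_0>0$ fixed, $b$ and its first three derivatives are continuous and bounded by $\kappa$, and $|b'|\ge\kappa^{-1}$.

For suitable $a_0$ and $\kappa$, *A4* covers $b(A)=A$, the leading term $g_i(A)$ and, if $A_->0$, its logarithm. Below, $c$ and $C$ are positive constants that depend only on $\kappa,a_0,A_\pm$ and an exponent $K\ge1$. They may change from line to line, and $m$ is taken to be sufficiently large.

The estimator is computed in three steps.

1. Split the areas into a second group of size $m_2=\lceil m/2\rceil$ and a first group of size $m_1=m-m_2$. Subscripts $(1)$ and $(2)$ refer to the groups. Write $(m/p)X_{(2)}X_{(2)}'=\bar gI+G_2$ with ${\rm tr}(G_2)=0$. Choose the split, using only $XX'$, so that $\|G_2\|_F^2\ge\|G\|_F^2/10$. A random split has this property with probability at least $1/10$ (see Subsection 6.3).

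2. Let $\hat\beta$ minimize $\frac12|y_{(1)}-X_{(1)}\beta|^2+\lambda|\beta|_1$, where $\lambda=18\{(A_++\kappa)L\}^{1/2}$. Let $\tilde A$ be the point of $\mathcal J$ nearest to $\check A=m_1^{-1}\{|y_{(1)}-X_{(1)}\hat\beta|^2-{\rm tr}(D_{(1)})\}$.

3. If $G\neq0$, put $r=y_{(2)}-X_{(2)}\hat\beta$ and

$$
Q=\frac I{m_2}-\frac{\bar g\,G_2}{\|G_2\|_F^2},\qquad \hat A=r'Qr-{\rm tr}(QD_{(2)}). \tag{5}
$$

With $v(A)=2m_1^{-2}{\rm tr}\{(AI+D_{(1)})^2\}$, the plug-in and corrected estimators are

$$
\hat b_1=b(\tilde A),\qquad \hat b_2=b(\tilde A)+b'(\tilde A)(\hat A-\tilde A)+\tfrac12b''(\tilde A)v(\tilde A). \tag{6}
$$

Neither requires knowledge of $s$. Note that ${\rm tr}(Q)=1$ and ${\rm tr}(X_{(2)}'QX_{(2)})=0$. Quadratic forms of this kind are those of Dicker (2014) and Janson *et al.* (2017). Carpentier and Verzelen (2021) applied a related statistic to held-out residuals in order to test sparsity. What is new here is the bound on the bias conditional on $X$, and its optimality.

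For an estimator $\hat b$, let ${\rm Bias}(\hat b)$, ${\rm SD}(\hat b)$ and ${\rm RMSE}(\hat b)$ be the suprema over $\Psi_s$ of its absolute bias, standard deviation and root mean squared error. Estimators may use Monte-Carlo randomization. Put

$$
r_B=\min\left\{\frac sm,\ \frac{s^{3/2}\sqrt{p_*}}{m^2}\right\},\qquad
r_M=\frac1{\sqrt m}+\min\left\{\frac sm,\ \frac{\sqrt{p_*}}m+\frac{s^{3/2}\sqrt{p_*}}{m^2}\right\}. \tag{7}
$$

The first result says how large a random effect can be imitated by sparse fixed effects.

**Theorem 1.** Suppose that *A1*–*A3* hold, $CL\le s\le m$ and $0<\tau\le c\,r_B/L^3$. Then there are probability measures $\pi_0,\pi_1$ on the $s$-sparse vectors such that, for every $A\ge0$,

$$
\left\|\int P_{\beta,A+\tau}\,\pi_0(d\beta)-\int P_{\beta,A}\,\pi_1(d\beta)\right\|_1\le p^{-K},
$$

where $\|\cdot\|_1$ is the total variation norm.

**Theorem 2.** Suppose that *A1*–*A4* hold and $2\le s\le m$. Let $\hat b$ be any estimator with ${\rm SD}(\hat b)\le p^K$. Then:

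(i) ${\rm Bias}(\hat b)\ge c\,r_B/L^3$.

(ii) If $s\ge CL$, either ${\rm Bias}(\hat b)\ge c\min\{s/(mL),\sigma\}$ or ${\rm SD}(\hat b)\ge c\sigma$.

(iii) ${\rm RMSE}(\hat b)\ge c\,r_M/L^3$.

The designs that share a given value of $XX'$ are the matrices $X_0O$ with $O$ orthogonal. The lower bounds are attained for nearly all of them.

**Theorem 3.** Suppose that *A1* and *A4* hold, $X_0$ satisfies *A2*, and $t=sL\le cm$. Let $X=X_0O$. For all $O$ outside a set of Haar probability at most $p^{-s}$, *A3* holds and

$$
{\rm Bias}(\hat b_1)\le\frac{Ct}m,\qquad {\rm RMSE}(\hat b_1)\le C\left(\frac1{\sqrt m}+\frac tm\right).
$$

If also $tp_*\le m^2$, then

$$
{\rm Bias}(\hat b_2)\le\frac{Ct^{3/2}\sqrt{p_*}}{m^2},\qquad
{\rm RMSE}(\hat b_2)\le C\left(\frac{\sqrt{p_*}}m+\frac{t^{3/2}\sqrt{p_*}}{m^2}\right).
$$

For these designs, the least bias therefore lies between $cL^{-3}r_B$ and $CL^{3/2}r_B$, and the least RMSE between $cL^{-3}r_M$ and $CL^{3/2}r_M$. In particular, $\hat b_2$ is second-order unbiased and consistent if $p_*s^3L^3=o(m^2)$. No estimator with ${\rm SD}\le p^K$ is second-order unbiased if $s\ge L^3$ and $p_*s^3\ge m^2L^6$.

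We now turn to the predictor itself. It may be any measurable function of $y$, regularized so that

$$
\Delta(y)=\hat\theta_i-y_i\quad\text{satisfies}\quad|\Delta(y)|\le p^K. \tag{8}
$$

Let $\iota_i$ be the $i$th unit vector and $\Lambda(x)={\rm E}\Delta(y+x\iota_i)$. Differentiating the normal density gives ${\rm E}\{e_i\Delta(y)\}=D_i\Lambda'(0)$ and $|\Lambda''|\le Cp^K$. Consider the finite-difference form (e.g., Ramani, Blu and Unser 2008) of the risk estimator of Stein (1981),

$$
\hat M_0=D_i+\Delta(y)^2+2D_i\,\frac{\Delta(y+x\iota_i)-\Delta(y)}x,\qquad x=p^{-K-5}. \tag{9}
$$

It is bounded by $Cp^{2K+5}$. Its bias for ${\rm MSPE}(\hat\theta_i)$ is at most $Cp^{-5}$, for every $A\geq0$ and every mean vector in $\mathbb R^m$. By (3), subtraction from $\hat M_0$ turns estimators of the leading term into estimators of the excess, and conversely. This proves the following.

**Corollary 1.** For every predictor satisfying (8), Theorem 2(i) holds for estimators of the excess ${\rm E}(\hat\theta_i-\tilde\theta_i)^2$. The bias bounds of Theorem 3 hold for its estimators $\hat M_0-\hat b_1$ and $\hat M_0-\hat b_2$, with $b=g_i$.

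The estimator (9) relies on a single observation and is very unstable. The last theorem shows that this cannot be cured, even when $A$ is known.

**Theorem 4.** Suppose that *A1*–*A3* and (8) hold, and $CL\le s\le m$. Fix $A\in[A_-,A_+]$, and let all suprema be over $s$-sparse $\beta$. Assume that $\sup{\rm E}(\hat\theta_i-\tilde\theta_i)^4\to0$.

(i) If $\sup|{\rm E}\hat M-{\rm MSPE}(\hat\theta_i)|=o(m^{-1})$, then
$$\sup{\rm var}(\hat M)\ge \frac{2D_i^4}{(A+D_i)^2}-o(1).$$

(ii) Suppose also that $A>0$ and $\sup{\rm E}(\hat\theta_i-\tilde\theta_i)^2=o(m^{-1/2})$. If $\sup|{\rm E}\hat l-\log{\rm MSPE}(\hat\theta_i)|=o(m^{-1})$, then
$$\sup{\rm var}(\hat l)\ge \frac{2D_i^2}{A^2}-o(1).$$

The constant in (i) is exactly the variance of Stein's estimator for the best predictor. The conditions on $\hat\theta_i$ say only that it borrows strength successfully. Theorem 4 is related to the observation of Ben-Haim and Eldar (2010) that unbiasedness over a sparse set can cost as much as unbiasedness without constraints. Its proof, like that of Theorem 2(ii), uses a change-of-expectation inequality of the type studied by Derumigny and Schmidt-Hieber (2023).

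## 4 Two illustrations

### 4.1 Gaussian candidates

Let $X$ be a rescaled version of an $m\times p$ matrix $Z$ of independent $N(0,1)$ entries, with $p\ge2m$. The matrix is generated once and then held fixed. By the standard bounds on extreme singular values (Davidson and Szarek 2001), *A2* holds with probability tending to one.

The sum of squares of the off-diagonal entries of $ZZ'$ has mean $m(m-1)p$ and variance $O(m^2p^2+m^3p)$. The centered diagonal entries contribute $O_P(mp)$, and ${\rm tr}(ZZ')/(mp)\to1$ in probability. Hence $p_*/p\to1$ in probability. Since $Z$ and $ZO$ have the same law, Theorems 2 and 3 give the following.

**Corollary 2.** Suppose that *A1* and *A4* hold, $p=m^{\alpha+o(1)}$ and $s=m^{\gamma+o(1)}$ with $0<\gamma<1$. With probability tending to one over the design, the least bias among estimators with ${\rm SD}\le p^K$ is (1), up to powers of $\log m$. A consistent, second-order unbiased estimator of $b(A)$ exists if $\alpha+3\gamma<2$. No estimator in this class is second-order unbiased if $\alpha+3\gamma>2$.

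### 4.2 Testing for the random effects after selecting covariates

Datta, Hall and Mandal (2011) drop the random effects when a test does not reject $A=0$. Suppose that such a test keeps its level for every $s$-sparse $\beta$. By Theorem 1, there is an $s$-sparse $\beta$ at which its power against $A=c\,r_B/L^3$ exceeds its level by at most $p^{-K}$. Conversely, Theorem 3 with $A_-=0$ and Chebyshev's inequality give a test that detects every $A\le A_+$ of larger order than $L^{3/2}r_M$.

For Gaussian candidates with $p=2m$ and $m^{2/3}\le s\le cm/L$, the two bounds agree up to logarithms. The smallest detectable variance is then $(s/m)^{3/2}$.

## 5 Discussion

The full model in McJack is more than a technical convenience. Without it, the whole MSPE of an area cannot be estimated stably to second order. Its leading term can, but only while $p_*s^3$ stays below about $m^2$. A practitioner can compute $p_*$ before seeing the survey data.

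Three limitations should be stated. First, our upper and lower bounds differ by a factor $L^{9/2}$; for $X=I$, the risk bound of Comminges *et al.* (2021) is sharper. Second, the upper bounds are proved under normality. Third, Theorem 3 excludes a small set of designs. Some exclusion is unavoidable: if the candidates include the $m$ area indicators, Theorem 2 applied to those columns alone gives a bias of order $s/m$, up to logarithms, whatever the value of $p_*$.

## 6 Proofs

### 6.1 Proof of Theorem 1

In Subsections 6.1, 6.2 and 6.4, we multiply $y$ by a constant so that $D\succeq2I$. Put $\zeta=p^{-K-3}$. We identify densities with measures, and $\delta_a$ is the point mass at $a$. For a signed measure $\mu$ on $\mathbb R$ and $u\in\mathbb R^m$, let $\mu^u$ be its image under $x\mapsto xu$. Similarly, $U\pi$ is the image of $\pi$ under a matrix $U$. We use Chernoff's bound in this form: a sum of independent indicators with mean at most $x/e^2$ exceeds $x$ with probability at most $e^{-x}$.

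*Step 1: one direction.* Fix a real, even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $R_x=(\delta_0-\varphi)*N(0,x^2)$. Its Fourier transform vanishes on $[-1,1]$ and carries the Gaussian factor elsewhere. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ therefore gives $\|R_x\|_1+\|R_x''\|_1\le Ce^{-x^2/4}$ for $x\ge1$. Take $T=C_0\sqrt L$ with $C_0$ large. Then

$$
\|(\delta_0-\varphi)^u*N(0,I)\|_1\le\zeta\quad\text{if }|u|\le1/T,\qquad \|R_x''\|_1\le\zeta\quad\text{if }x\ge T. \tag{10}
$$

Let $q$ be the standard Cauchy density. For $0<\epsilon\le1$, put

$$
\nu=(1-\epsilon)\delta_0+\epsilon q,\qquad f=\varphi*\nu,\qquad h_{a,w}=f*N(a,w)-f .
$$

Since $|\varphi'|+|\varphi''|\le Cq$ and $q*q\le2q$, we have $|f'|+|f''|\le Cq$. Also $q(x-a)\le2(1+a^2)q(x)$. Taylor's formula now gives an absolute constant $C_1\ge1$ such that

$$
\int h_{a,w}=0,\qquad\|h_{a,w}\|_1\le C_1(|a|+w),\qquad |h_{a,w}|\le C_1(|a|+w)\,q\ \ \text{if }|a|,w\le1. \tag{11}
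$$

**Lemma 1.** Let $|u|\le1/T$ and $C_1(|a|+w)\le\epsilon\le1$. Then $\nu'=\nu+h_{a,w}$ is a probability measure with mass $1-\epsilon$ at zero, and

$$
\|\nu^u*N(au,I+wuu')-(\nu')^u*N(0,I)\|_1\le2\zeta .
$$

*Proof.* The first claim follows from (11). The second follows from (10) and the identity $\nu*N(a,w)-\nu'=(\delta_0-\varphi)*\{\nu*N(a,w)-\nu\}$. ∎

Put $U=X/(2\kappa T)$. Its columns $u_j$, and their pairwise sums and differences, have length at most $1/T$. Replacing $X$ by $U$ only rescales $\beta$. We say that a pair of probability measures $(\pi_0,\pi_1)$ *imitates* a matrix $\Sigma\succeq0$ with error $\alpha$ if

$$
\|U\pi_0*N(0,2I+\Sigma)-U\pi_1*N(0,2I)\|_1\le\alpha .
$$

If two pairs imitate $\Sigma$ and $\Sigma'$, their convolution imitates $\Sigma+\Sigma'$, and the errors add.

*Step 2: correlated directions.* For the rest of this subsection, let

$$
\epsilon=\frac s{250C_1p},\qquad w=\frac\epsilon{2C_1},\qquad\eta=\frac{c_1\epsilon^2}L,\qquad\rho=\frac{c_2}{L^2},
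$$

where first $c_1$ and then $c_2$ is chosen sufficiently small.

**Lemma 2.** Let $\tilde U$ have $n\le2p$ columns of length at most $1/T$, and let $\epsilon\|\tilde U\|^2\le1$. Let $H$ be a symmetric $n\times n$ matrix with zero diagonal, entries bounded by $\rho\epsilon^2$, columns of length at most $\rho\epsilon^{3/2}$, and $\|H\|\le3\rho\epsilon$. Then $W=wI+H\succeq0$, and there is a probability measure $\pi$ on the $(s/2)$-sparse vectors such that

$$
\|\tilde U\nu^{\otimes n}*N(0,2I+\tilde UW\tilde U')-\tilde U\pi*N(0,2I)\|_1\le Cp\zeta .
$$

*Proof.* Since $\|H\|\le w$, we have $W\succeq0$. In this proof, $u_j$ denotes a column of $\tilde U$. Call $S\subset\{1,\dots,n\}$ *good* if

$$
|S|\le s/2,\qquad\|H_{SS}\|\le\eta,\qquad\|\tilde U\|^2\|H_{\cdot S}\|^2\le\eta .
$$

Subsets of good sets are good. Let $\mathsf S$ contain each index independently with probability $\epsilon$.

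We use two bounds on random submatrices (Rudelson and Vershynin 2007; Tropp 2008). Let $h_\infty$ and $h_2$ be the largest absolute entry and the largest column length of a symmetric matrix $H$ with zero diagonal. For $k\ge\max(2,2\log n)$,

$$
({\rm E}\|H_{\mathsf{SS}}\|^k)^{1/k}\le C\big(kh_\infty+\sqrt{\epsilon k}\,h_2+\epsilon\|H\|\big),\qquad
({\rm E}\|H_{\cdot\mathsf S}\|^k)^{1/k}\le C\big(\sqrt k\,h_2+\sqrt\epsilon\,\|H\|\big).
$$

With $k=(K+3)L$, the right sides are at most $CL\rho\epsilon^2$ and $C\sqrt L\rho\epsilon^{3/2}$. Markov's inequality, Chernoff's bound and $s\ge CL$ then give

$$
{\rm P}(\mathsf S\text{ is not good})\le3\zeta. \tag{12}
$$

Define the signed densities $k_{a,x}=q+h_{a,x}/\epsilon$ and $k_a=k_{a,0}$. They have integral one, and ${\rm E}k_{a+\sqrt xZ}=k_{a,x}$ for $Z\sim N(0,1)$. Let $0\le x\le w$. By (11), $k_{a,x}\ge0$ if $|a|\le w$, and $\|k_{a,x}\|_1\le1+|a|/w$ otherwise. In both cases,

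$$
\|k_{a,x}\|_1\le e^{\ell(a)},\qquad\ell(a)=(2|a|/w-1)_+ . \tag{13}
$$

Let $\gamma\sim N(0,W)$, $\xi\sim N(0,I_m)$ and $\mathsf S$ be independent. For a good set $S$ and a set $J$ disjoint from it, put

$$
M_{S,J}={\rm E}\Big[\Big(\mathop{\ast}_{j\in S}k_{\gamma_j}^{u_j}\Big)*\delta_z\Big],\qquad z=\tilde U_J\gamma_J+\xi .
$$

The key estimate is

$$
\|M_{S,J}\|_1\le1+\zeta,\qquad\Big\|{\rm E}\bigotimes_{j\in S}k_{\gamma_j}\Big\|_1\le1+\zeta. \tag{14}
$$

To prove it, consider the covariance matrix of $(\gamma_S,z)$. Its first diagonal block is $wI+H_{SS}$, and its second is $\succeq I$. The off-diagonal block $H_{SJ}\tilde U_J'$ has squared norm at most $\eta$. The matrix therefore stays nonnegative definite when the first block is replaced by $2\eta I+H_{SS}\succeq\eta I$. Since $2\eta\le w$, we may write

$$
\gamma_S=a+\sqrt{w-2\eta}\;Z_S ,
$$

where $(a,z)$ is centered normal, ${\rm cov}(a)\preceq3\eta I$, and $Z_S$ is standard normal and independent of $(a,z)$.

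Averaging over $Z_S$ first replaces each $k_{\gamma_j}$ by $k_{a_j,w-2\eta}$. By (13), both norms in (14) are then at most ${\rm E}\exp\{\sum_{j\in S}\ell(a_j)\}$. The integrand is convex in $a$. By Jensen's inequality, its expectation can only increase when ${\rm cov}(a)$ is raised to $3\eta I$. Put $x_0=w/(2\sqrt{3\eta})=\sqrt L/(4C_1\sqrt{3c_1})$. For small $c_1$,

$$
{\rm E}e^{\ell(\sqrt{3\eta}Z)}\le1+{\rm E}\{e^{|Z|}1_{(|Z|>x_0)}\}\le1+\frac\zeta{4p}.
$$

As $|S|\le2p$, (14) follows.

We now replace the coordinates one at a time. Let $\mathsf S_j=\mathsf S\cap\{1,\dots,j\}$ and

$$
\Pi_j={\rm E}\Big[1_{(\mathsf S_j\text{ good})}\Big(\mathop{\ast}_{l\in\mathsf S_j}k_{\gamma_l}^{u_l}\Big)*\Big(\mathop{\ast}_{l>j}(\nu*\delta_{\gamma_l})^{u_l}\Big)\Big]*N(0,2I).
$$

Then $\Pi_0=\tilde U\nu^{\otimes n}*N(0,2I+\tilde UW\tilde U')$. Define $\Pi_j'$ in the same way as $\Pi_j$, but with the indicator that $\mathsf S_{j-1}$ is good. Write $M_j^+$ and $M_j^-$ for $M_{\mathsf S_{j-1},J}$ with $J=\{j,\dots,n\}$ and $J=\{j+1,\dots,n\}$, respectively.

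In $\Pi_j'$, averaging over whether $j\in\mathsf S$ gives, in direction $u_j$, the factor

$$
(1-\epsilon)\delta_0+\epsilon k_{\gamma_j}=\nu+\varphi*\nu*(\delta_{\gamma_j}-\delta_0).
$$

Hence

$$
\Pi_{j-1}-\Pi_j'=(\delta_0-\varphi)^{u_j}*N(0,I)*\Big(\mathop{\ast}_{l\ge j}\nu^{u_l}\Big)*{\rm E}\big[1_{(\mathsf S_{j-1}\text{ good})}(M_j^+-M_j^-)\big].
$$

By (10) and (14), its norm is at most $4\zeta$.

The difference $\Pi_j'-\Pi_j$ comes from the event $\mathcal E_j$ that $\mathsf S_{j-1}$ is good and $\mathsf S_j$ is not. On this event $j\in\mathsf S$. Since $k_{\gamma_j}=(q-f/\epsilon)+(f/\epsilon)*\delta_{\gamma_j}$, the difference is a probability measure convolved with

$$
{\rm E}\big[1_{\mathcal E_j}\{(q-f/\epsilon)^{u_j}*M_j^-+(f/\epsilon)^{u_j}*M_j^+\}\big].
$$

By (14), its norm is at most $C{\rm P}(\mathcal E_j)/\epsilon$. The events $\mathcal E_j$ are disjoint, and their union is the event in (12). Summing over $j$, we get $\|\Pi_0-\Pi_n\|_1\le4n\zeta+C\zeta/\epsilon\le Cp\zeta$.

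Finally, $\Pi_n=\tilde U\tilde\pi*N(0,2I)$, where

$$
\tilde\pi={\rm E}\Big[1_{(\mathsf S\text{ good})}\bigotimes_{j\in\mathsf S}k_{\gamma_j}\otimes\bigotimes_{j\notin\mathsf S}\delta_0\Big].
$$

This signed measure is carried by the $(s/2)$-sparse vectors. Its total mass is at least $1-3\zeta$, and its norm is at most $1+\zeta$ by (14). Its normalized positive part, $\pi$, is therefore within $C\zeta$ of it. ∎

*Step 3: representing the identity.* Let $F=-(p/m)X'(XX')^{-1}G(XX')^{-1}X$. Then $X(I+F)X'=(p/m)I$, that is,

$$
\tau I=\omega\,U(I+F)U',\qquad\omega=(2\kappa T)^2\tau m/p. \tag{15}
$$

The nonzero eigenvalues of $F$ are of the form $-\mu/(1+\mu)$, where $\mu$ runs over the eigenvalues of $G$. Thus $\|F\|\le\kappa$ and $\|F\|_F\le\kappa/\sigma$. By *A2* and *A3*, the columns of $F$ have length at most $C\sqrt{m/p}$.

The condition on $\tau$ says that $\omega\le CcL^{-2}(s/p)\min(1,\sigma\sqrt s)$. Let $f_j$ be the length of the $j$th column of $\omega F$. For $c$ small enough,

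$$
\omega\le\rho\epsilon,\qquad\|\omega F\|\le\rho\epsilon,\qquad\sum_jf_j^2\le p\rho^2\epsilon^3,\qquad\max_jf_j\le\rho\epsilon\sqrt{m/p}. \tag{16}
$$

Lemma 2 requires a bound of $\rho\epsilon^{3/2}$ on every column, while (16) gives it only on average. We therefore form $\tilde U$ by repeating $u_j$ exactly $n_j=\max\{1,\lceil f_j/(\rho\epsilon^{3/2})\rceil\}$ times. By (16) and the Cauchy-Schwarz inequality, $n=\sum_jn_j\le2p$. Since $\|U\|^2\le p/m$ and $p\epsilon/m\le1/250$,

$$
\epsilon\|\tilde U\|^2\le\epsilon\Big(1+\sqrt{\frac m{p\epsilon}}\Big)\frac pm\le1 .
$$

Let $N$ be the $n\times p$ matrix whose $j$th column equals $1/n_j$ at the copies of $j$ and zero elsewhere. Then $\tilde UN=U$ and $\|N\|\le1$. The matrix $\tilde F=\omega NFN'$ satisfies $\tilde U\tilde F\tilde U'=\omega UFU'$ and $\|\tilde F\|\le\rho\epsilon$. Its columns have length at most $\max_jf_j/n_j\le\rho\epsilon^{3/2}$. Adding up the coefficients of the copies turns a coefficient vector for $\tilde U$ into one for $U$, with no more nonzero entries.

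Write $\tilde F=F_1+F_2+H$. Here $F_1$ is the diagonal, and $F_2$ holds the off-diagonal entries that exceed $\rho\epsilon^2$ in absolute value. Each absolute row sum of $F_2$ is at most $\rho^2\epsilon^3/(\rho\epsilon^2)=\rho\epsilon$. Hence $\|H\|\le3\rho\epsilon$, and Lemma 2 applies to $H$. By (15),

$$
\tau I=\tilde U(wI+H)\tilde U'+\Gamma,\qquad\Gamma=\omega UU'+\tilde U(F_1+F_2-wI)\tilde U'.
$$

Now use the polarization identity

$$
uv'+vu'=\tfrac12(u+v)(u+v)'-\tfrac12(u-v)(u-v)'. \tag{17}
$$

It gives $\Gamma=\sum_lw_lz_lz_l'$, with at most $Cp^2$ terms. Each $z_l$ is a column of $U$, or a sum or difference of two columns. The weights satisfy $C_1|w_l|\le1$ and $\sum_l|w_l|\le7p\epsilon$. Split $\Gamma=\Gamma_+-\Gamma_-$ according to the signs of the $w_l$.

Apply Lemma 1 to each term, with mean $0$, variance $|w_l|$, and $C_1|w_l|$ in place of $\epsilon$. Together with Lemma 2, this gives a pair $(\pi_0^+,\pi_1^+)$ that imitates $\tilde U(wI+H)\tilde U'+\Gamma_+=\tau I+\Gamma_-$. It also gives a pair $(\pi_0^-,\pi_1^-)$ that imitates $\Gamma_-$. Both errors are at most $Cp^2\zeta$. Up to these errors,

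$$
U(\pi_0^+*\pi_1^-)*N(0,2I+\tau I)\approx U(\pi_0^+*\pi_0^-)*N(0,2I+\tau I+\Gamma_-)\approx U(\pi_1^+*\pi_0^-)*N(0,2I).
$$

Consider a draw from $\pi_0^+*\pi_1^-$ or from $\pi_1^+*\pi_0^-$. The part supplied by Lemma 2 is $(s/2)$-sparse with probability at least $1-e^{-s/2}$. The expected number of nonzero parts supplied by Lemma 1 is at most $7C_1p\epsilon\le s/(4e^2)$, and each involves at most two coordinates. The draw is therefore $s$-sparse with probability at least $1-2e^{-s/4}\ge1-\zeta$.

Condition both measures on this event and rescale them to obtain $\pi_0$ and $\pi_1$. The total error is at most $Cp^2\zeta\le p^{-K}$. Convolution with $N(0,D+AI-2I)$ completes the proof.

### 6.2 Proof of Theorem 2

A randomized estimator may be replaced by its conditional mean given $y$. We may assume that $B={\rm Bias}(\hat b)\le1$, so that ${\rm E}\hat b^2\le Cp^{2K}$ on $\Psi_s$. Truncating $\hat b$ at $\pm p^{2K+5}$ changes its mean by $O(p^{-5})$ and does not increase its variance. All the bounds to be proved exceed $p^{-2}$, so we assume that $\hat b$ has been truncated. We use Subsection 6.1 with $2K+10$ in place of $K$.

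(i) First let $s\ge CL$. Apply Theorem 1 with $A=A_-$ and $\tau=c\,r_B/L^3$. Comparing the means of $\hat b$ under the two mixtures gives $\tau/\kappa\le2B+p^{-5}$, as required.

Now let $2\le s<CL$. Let $\Phi(\mu,A)$ be the mean of $\hat b$ under $N(\mu,D+AI)$. By (15) with $\tau=1$ and (17), $I=\sum_lw_lz_lz_l'$, where each $z_l$ is of the form $u_j$ or $u_j\pm u_k$, and

$$
\sum_l|w_l|\le CL\frac mp(p+p\|F\|_F)\le CLm(1+\sigma^{-1}).
$$

For $z_l\ne0$, put $\phi_l(x)=\Phi(xz_l,A)-b(A)$. The mean $xz_l$ corresponds to a 2-sparse $\beta$, so $|\phi_l|\le B$. Since $D+AI\succeq I$, we can write $\phi_l=\phi_l^0*N(0,|z_l|^{-2})$ with $|\phi_l^0|\le2p^{2K+5}$. Therefore

$$
\phi_l''=\phi_l*\varphi''+\phi_l^0*R_{1/|z_l|}'' ,
$$

and (10) gives $|\phi_l''(0)|\le C(B+p^{-5})$. By the heat equation, $\partial\Phi(0,A)/\partial A=\frac12\sum_lw_l\phi_l''(0)$. Integrating over $[A_-,A_+]$, we obtain

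$$
(A_+-A_-)/\kappa-2B\le CLm(1+\sigma^{-1})(B+p^{-5}).
$$

Thus $B\ge c\min(1,\sigma)/(mL)$. Since $r_B\le s^{3/2}\min(1,\sigma)/m$ and $s<CL$, (i) follows.

(ii) Let $\tau=c\min\{s/(mL),\sigma\}$, and let $\omega$ be as in (15). Then $\tau(I+G)=\omega UU'$, and $C_1p\omega\le s/e^2$ for small $c$. Apply Lemma 1 to each column of $U$, with mean $0$, variance $\omega$, and $C_1\omega$ in place of $\epsilon$. After conditioning on sparsity, we have measures $\pi_0,\pi_1$ on the $s$-sparse vectors that imitate $\tau(I+G)$ with error $Cp\zeta$.

Put $V=D+(A_-+\tau)I$ and $E=\tau V^{-1/2}GV^{-1/2}$. The chi-square divergence of $N(\mu,V+\tau G)$ from $N(\mu,V)$ is $\det(I-E^2)^{-1/2}-1\le C\tau^2/\sigma^2$. Let $\mu$ correspond to an $s$-sparse $\beta$. By the Cauchy-Schwarz inequality, the means of $\hat b$ under these two laws differ by at most $C\tau\,{\rm SD}(\hat b)/\sigma$. Integrate over $\pi_0$ and compare with $\pi_1$ at $A=A_-$. This gives

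$$
\tau/\kappa\le2B+C\tau\,{\rm SD}(\hat b)/\sigma+p^{-5},
$$

which proves (ii).

(iii) The laws $P_{0,A_-}$ and $P_{0,A_-+c/\sqrt m}$ have bounded Kullback-Leibler divergence. The two-point method therefore gives ${\rm RMSE}(\hat b)\ge c/\sqrt m$. This suffices if $s<CL$. Otherwise, combine it with (i), (ii) and the inequality $r_M\le m^{-1/2}+\min(s/m,\sigma)+r_B$.

### 6.3 Proof of Theorem 3

*The split.* With the sum taken over pairs in the second group,

$$
\|G_2\|_F^2=\sum_{i\ne j}\Big\{G_{ij}^2+\frac{(G_{ii}-G_{jj})^2}{2m_2}\Big\}.
$$

Under a random split, each pair lies in the second group with probability at least $1/5$. Since ${\rm tr}(G)=0$, the mean of $\|G_2\|_F^2$ is at least $\|G\|_F^2/5$. We always have $\|G_2\|_F\le\|G\|_F$, and the claim in the first step of the estimator follows.

The split and $Q$ depend only on $X_0X_0'$. By *A2*, $\sigma\ge c/\sqrt m$, $\bar g\le\kappa$ and $\|G_2\|\le\kappa$. Hence

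$$
\|Q\|_F\le C\sigma,\qquad\|Q\|\le C\sigma^2. \tag{18}
$$

All statements involving $Q$ are made under the condition $tp_*\le m^2$, that is, $t\sigma^2\le1$.

*The design.* Put $|d|_*=|d|+|d|_1/\sqrt s$, and let $M$ be a fixed symmetric $p\times p$ matrix. With Haar probability at least $1-p^{-s}/4$, for all $d\in\mathbb R^p$,

$$
\Big|d'O'MOd-\frac{{\rm tr}(M)}p|d|^2\Big|\le\frac Cp\big(\sqrt t\,\|M\|_F+t\|M\|\big)|d|_*^2. \tag{19}
$$

To see this, subtract a multiple of $I$ so that ${\rm tr}(M)=0$. For a fixed unit vector $d$, $Od$ has the law of $z/|z|$ with $z\sim N(0,I_p)$. By Bernstein's inequality, $|z'Mz|\le C(\sqrt x\|M\|_F+x\|M\|)$ and $|z|^2\ge p/2$, except with probability $2e^{-x}+e^{-p/16}$. Take $x=Ct$, and apply a union bound over $1/4$-nets of the $2s$-sparse unit vectors, which have at most $(9p)^{2s}$ points in all. This bounds the norm of every $2s\times2s$ principal submatrix of $O'MO$ by the coefficient of $|d|_*^2$ in (19). Finally, sorting the coordinates by size writes any $d$ as a sum of $s$-sparse blocks whose lengths add up to at most $|d|_*$. This gives (19).

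Apply (19) with $O'MO$ equal to $X'X$, $X_{(1)}'X_{(1)}$, $X_{(2)}'QX_{(2)}$ and $X_{(2)}'Q^2X_{(2)}$, and use $\|X\|^2\le\kappa p/m$. For the first two, the right side of (19) is at most $C\sqrt{t/m}\,|d|_*^2$. When $t/m$ is small, it follows that the columns of $X$ have length at most $2$, and that

$$
|d|\le C|X_{(1)}d|+\frac{|d|_1}{8\sqrt s}. \tag{20}
$$

For the last two, (18) and ${\rm tr}(X_{(2)}'QX_{(2)})=0$ give

$$
|d'X_{(2)}'QX_{(2)}d|\le\frac{C\sqrt t\,\sigma}m|d|_*^2,\qquad|QX_{(2)}d|^2\le\frac{C\sigma^2}m|d|_*^2. \tag{21}
$$

From now on, $X$ is fixed and has these properties.

*The lasso.* Let $\varepsilon=y-X\beta$ and $d=\beta-\hat\beta$. Let $\chi=|\varepsilon_{(1)}|$ if some coordinate of $X_{(1)}'\varepsilon_{(1)}$ exceeds $\lambda/2$ in absolute value, and $\chi=0$ otherwise. The former event has probability at most $p^{-8}$, so ${\rm E}\chi^8\le C$. In either case,

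$$
|\varepsilon_{(1)}'X_{(1)}d|\le\tfrac\lambda2|d|_1+\chi|X_{(1)}d| .
$$

The definition of $\hat\beta$ gives

$$
\tfrac12|X_{(1)}d|^2+\lambda|d|_1\le|\varepsilon_{(1)}'X_{(1)}d|+2\lambda\sqrt s\,|d| .
$$

With (20), we get $\frac12|X_{(1)}d|^2+\frac\lambda4|d|_1\le(C\sqrt t+\chi)|X_{(1)}d|$. Therefore

$$
|X_{(1)}d|^2+|\varepsilon_{(1)}'X_{(1)}d|+\sqrt t\,|d|_*\le C(t+\chi^2),\qquad{\rm E}|d|_*^4\le Ct^2. \tag{22}
$$

*The plug-in estimator.* Put $\xi=m_1^{-1}\{|\varepsilon_{(1)}|^2-{\rm tr}(D_{(1)})\}-A$. It has mean zero, variance $v(A)$ and fourth moment $O(m^{-2})$. By (22), ${\rm E}(\check A-A-\xi)^4\le C(t/m)^4$. Also $|\tilde A-\check A|\le(\check A-A)^2/a_0$. Hence the bounded variable $u=\tilde A-A$ satisfies

$$
{\rm E}(u-\xi)^2\le C(t/m)^2,\qquad{\rm E}u^4\le C(m^{-1/2}+t/m)^4. \tag{23}
$$

Since $\hat b_1-b(A)=b'(A)u+O(u^2)$, both bounds for $\hat b_1$ follow.

*The corrected estimator.* We have $r=X_{(2)}d+\varepsilon_{(2)}$, where $\varepsilon_{(2)}$ is independent of $y_{(1)}$. Hence

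$$
{\rm E}(\hat A\mid y_{(1)})=A+d'X_{(2)}'QX_{(2)}d,\qquad{\rm var}(\hat A\mid y_{(1)})\le C\big(\|Q\|_F^2+|QX_{(2)}d|^2\big).
$$

By Taylor's formula,

$$
\hat b_2-b(A)=b'(\tilde A)(\hat A-A)+\tfrac12b''(A)\{v(A)-u^2\}+O(|u|^3+|u|/m).
$$

By (18), (21) and (22), the first term has mean $O(t^{3/2}\sigma/m)$ and root mean square $O(\sigma+t^{3/2}\sigma/m)$. By (23), ${\rm E}u^2=v(A)+O(tm^{-3/2}+t^2m^{-2})$. The remaining terms thus have mean $O\{(t/m)^{3/2}\}$ and root mean square $O(m^{-1}+t^2m^{-2})$. Because $\sigma\ge c/\sqrt m$, these are absorbed by the bounds for the first term. Substituting $\sigma=\sqrt{p_*}/m$ completes the proof.

### 6.4 Proof of Theorem 4

(i) The statement is unaffected by rescaling $y$. We may assume that $\sup{\rm var}(\hat M)$ is bounded. As in Subsection 6.2, we may then assume that $\hat M$ is a function of $y$ bounded by $p^5$, and we use Subsection 6.1 with $2K+10$ in place of $K$.

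Let $h=m^{-1/2}$ and $a=hU'(UU')^{-1}\iota_i$. Then $Ua=h\iota_i$ and $|a|\le C\sqrt{L/p}$, so $|a|_1\le C\sqrt L$. Apply Lemma 1 to each column $u_j$ with $a_j\ne0$, with mean $\pm a_j$, variance $0$, and $C_1|a_j|$ in place of $\epsilon$. After conditioning on sparsity, we have measures $\pi_0,\pi_+,\pi_-$ on the $s$-sparse vectors such that

$$
\|U\pi_0*N(\pm h\iota_i,D+AI)-U\pi_\pm*N(0,D+AI)\|_1\le Cp\zeta. \tag{24}
$$

Let ${\rm E}_\mu$ and $M(\mu)$ denote the expectation and the MSPE when $X\beta$ is replaced by an arbitrary $\mu\in\mathbb R^m$. For a function $\phi$ of $\mu$, put

$$
\mathcal D\phi(\mu)=\tfrac12\{\phi(\mu+h\iota_i)+\phi(\mu-h\iota_i)\}-\phi(\mu).
$$

The statistic $\hat M-\hat M_0$ is bounded by $Cp^{2K+5}$, and its mean is $o(h^2)$ uniformly over sparse $\beta$. Also ${\rm E}_\mu\hat M_0=M(\mu)+O(p^{-5})$ for every $\mu$. By (24),

$$
\int\mathcal D({\rm E}_\mu\hat M)\,d(U\pi_0)=\int\mathcal DM\,d(U\pi_0)+o(h^2). \tag{25}
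$$

Fix a $\mu$ that corresponds to a sparse $\beta$. Put $V_i=A+D_i$, $B_i=D_i/V_i$ and $\Omega=\hat\theta_i-\tilde\theta_i$, with $\tilde\theta_i$ computed at $\mu$. Let $\ell_\pm$ be the likelihood ratio of $\mu\pm h\iota_i$ to $\mu$, and let $\bar\ell=(\ell_++\ell_-)/2$. Then

$$
{\rm E}_\mu(\bar\ell-1)^2=\cosh(h^2/V_i)-1,\qquad{\rm E}_\mu(\ell_+-\ell_-)^2=O(h^2).
$$

The Cauchy-Schwarz inequality gives

$$
|\mathcal D({\rm E}_\mu\hat M)|\le\{1+o(1)\}\frac{h^2}{\sqrt2\,V_i}\{\sup{\rm var}(\hat M)\}^{1/2}.
$$

Shifting $\mu$ by $\pm h\iota_i$ shifts the best predictor by $\pm B_ih$. By (3), $M(\mu\pm h\iota_i)=g_i(A)+{\rm E}_\mu\{\ell_\pm(\Omega\mp B_ih)^2\}$. Since $\sup{\rm E}\Omega^4\to0$, we have, uniformly in $\mu$,

$$
\mathcal DM(\mu)=B_i^2h^2+{\rm E}_\mu\{(\bar\ell-1)\Omega^2\}-B_ih\,{\rm E}_\mu\{(\ell_+-\ell_-)\Omega\}=B_i^2h^2+o(h^2).
$$

Substituting both bounds in (25) gives $\sup{\rm var}(\hat M)\ge2V_i^2B_i^4-o(1)$, which is (i).

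(ii) By (3) and the added assumption,

$$
\log{\rm MSPE}(\hat\theta_i)=\log g_i(A)+\frac{{\rm MSPE}(\hat\theta_i)}{g_i(A)}-1+o(m^{-1})
$$

uniformly over sparse $\beta$. At the fixed value of $A$, the statistic $\hat M=g_i(A)\{1+\hat l-\log g_i(A)\}$ therefore satisfies the condition of (i). Dividing the bound in (i) by $g_i(A)^2$ gives $2D_i^2/A^2-o(1)$.
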